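# On the Regularization Balance in Importance-Weighted Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) with an affine decoder has no suboptimal local minima, and its minimizers reconstruct low-rank data with the fewest possible latent dimensions. Existing proofs use the closed form of the single-sample variational bound. We prove that both properties hold for the importance-weighted bound with any number $K$ of samples, and for its Rényi-tempered variants. The encoder may be a deep nonlinear network with input-dependent variances, provided that its mean has an affine skip connection. Moreover, every non-global stationary point is a strict saddle. The key ingredient is a new convexity theorem for the importance-weighted inference gap between Gaussians. We also determine how stable the regularization balance is. At any affine solution with bounded excess energy, the reconstruction error and the squared norms of the superfluous decoder columns are $O(K^2\gamma)$, where $\gamma$ is the decoder variance. This order is attained.

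## 1. Introduction

Consider data $x\in\mathbb R^d$ drawn from a measure $\mu_{gt}$ of intrinsic dimension $r$, and a model $p_\theta(x)=\int p_\theta(x|z)\mathcal N(z|0,I)\,dz$ with $z\in\mathbb R^\kappa$, trained together with an encoder $q_\phi(z|x)$. Since $r$ is unknown, one chooses $\kappa$ generously and relies on training to switch off the surplus. In the terminology of Anonymous (n.d.), a solution exhibits *balanced regularization* if it reconstructs the data using a minimal number of active latent dimensions. It is *over-regularized* if reconstruction fails, and *under-regularized* if too many dimensions remain active.

Theorem 1 of that paper concerns a Gaussian VAE with affine encoder and decoder, constant diagonal encoder covariance, and fixed decoder variance $\gamma$. It states that all local minima are global, and that they are balanced as $\gamma\to0$ when the data lie in an affine subspace.

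Closely related analyses connect the affine VAE with probabilistic PCA (Tipping & Bishop, 1999; Dai et al., 2018; Lucas et al., 2019). Later work describes posterior collapse in linear, conditional and hierarchical models (Wang & Ziyin, 2022; Dang et al., 2024), and the implicit bias of gradient flow (Koehler et al., 2022). Benign landscapes have also been obtained for a sparse-regression VAE (Wipf, 2023) and studied for heteroscedastic probabilistic PCA (Wang et al., 2026). On the negative side, arbitrarily small decoder nonlinearities can create bad local minima (Dai et al., 2020).

The VAE results above concern the single-sample bound. A standard remedy for over-regularization is to replace it with a tighter one:

$$
\mathcal L(\theta,\phi)=-\frac2\eta\int \mathbb E\left[\log\frac1K\sum_{i=1}^K\left(\frac{p_\theta(x,z_i)}{q_\phi(z_i|x)}\right)^{\eta}\right]\mu_{gt}(dx)-d\log 2\pi . \tag{1}
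$$

Here $z_1,\dots,z_K$ are independent draws from $q_\phi(\cdot|x)$, and $0<\eta\le1$. For $K=1$ this is the energy of Anonymous (n.d.), up to an additive constant. For $\eta=1$ it is the importance-weighted autoencoder of Burda et al. (2015). For $\eta<1$ it is the Rényi-tempered version (Li & Turner, 2016; Daudel et al., 2023). Increasing $K$ is known to degrade stochastic encoder gradients (Rainforth et al., 2018), but to our knowledge the local minima of (1) have not been characterized for any finite $K\ge2$.

Section 2 explains why the existing arguments do not apply. Section 3 extends the theorem of Anonymous (n.d.) to every $K$ and $\eta$, and Section 4 presents the convexity result behind the extension. Section 5 gives matching upper and lower bounds on the imbalance of near-optimal solutions. Complete proofs are in the supplementary material after the references.

## 2. The Obstacle Posed by Tighter Bounds

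We assume only that $\mu_{gt}$ has finite second moments. Denote its mean by $\bar x$, its covariance by $C$, and the eigenvalues of $C$ by $\lambda_1\ge\dots\ge\lambda_d$. Set $r=\operatorname{rank}C$.

The decoder is $p_\theta(x|z)=\mathcal N(x|Wz+b,\gamma I)$, and $w_k$ denotes the $k$-th column of $W$. Define

$$
T=WW^\top+\gamma I,\qquad P=I+\tfrac1\gamma W^\top W,\qquad m(x)=\tfrac1\gamma P^{-1}W^\top(x-b).
$$

The true posterior is $\mathcal N(m(x),P^{-1})$. Factoring $p_\theta(x)$ out of (1) gives

$$
\mathcal L=F(W,b)+2\int D\big(q_\phi(\cdot|x)\,\|\,p_\theta(\cdot|x)\big)\,\mu_{gt}(dx), \tag{2}
$$

where the likelihood term and the *inference gap* are

$$
F=\log\det T+\operatorname{tr}(CT^{-1})+(\bar x-b)^\top T^{-1}(\bar x-b),
$$

$$
D(q\|p)=-\frac1\eta\,\mathbb E\log\frac1K\sum_{i=1}^K\left(\frac{p(z_i)}{q(z_i)}\right)^\eta .
$$

When $K=1$, the gap is a KL divergence, and the encoder can be eliminated explicitly. When $K\ge2$, that calculation is unavailable. Nor is the gap convex sample by sample. For fixed reparameterization noise it is a soft minimum of $K$ quadratics in the encoder mean, which can have several wells.

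The limit $K\to\infty$ does not settle the question either. For $\eta=1$ it leaves only $F$, which is unchanged when $W$ is replaced by $WR$ with $R$ orthogonal. A generic rotation of a nonzero minimizer has all $\kappa$ columns nonzero. Any pruning must therefore come from the gap, which is the very term that tighter bounds are designed to shrink.

## 3. Balanced Regularization at All Local Minima for Any Number of Samples

We allow encoders $q_\phi(z|x)=\mathcal N(z|\mu_z(x),\operatorname{diag}[\sigma_z^2(x)])$ of the form

$$
\mu_z(x)=W_zx+b_z+Uh(x),\qquad \log\sigma_z^2(x)=u+U'h(x). \tag{3}
$$

Here $h$ is any measurable feature map that is bounded on the support of $\mu_{gt}$. For example, it may be the last hidden layer of an arbitrary network on a finite training set. We call the encoder *affine* when $h=0$.

Let $\Theta=(W,b,W_z,b_z,U,u,U')$. A point is *second-order stationary* if $\nabla_\Theta\mathcal L=0$ and $\nabla^2_\Theta\mathcal L\succeq0$. Every local minimum has this property, whether or not the weights inside $h$ are also trained. The reconstruction error is

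$$
\mathcal R=\int\mathbb E_{q_\phi(z|x)}\|x-Wz-b\|^2\,\mu_{gt}(dx).
$$

**Theorem 1.** *Fix any $K\ge1$, $\eta\in(0,1]$, $\kappa\ge1$ and $\gamma>0$. Let $n_\gamma=\min\{\kappa,\#\{i:\lambda_i>\gamma\}\}$. Every second-order stationary point of (1) has the following properties.*

*(a) It is a global minimum, even in comparison with arbitrary encoder densities. Its energy is*

$$
F^*(\gamma)=\sum_{i\le n_\gamma}(1+\log\lambda_i)+\sum_{i>n_\gamma}\Big(\log\gamma+\frac{\lambda_i}{\gamma}\Big).
$$

*(b) The encoder equals the true posterior for $\mu_{gt}$-almost every $x$, and $b=\bar x$. Exactly $n_\gamma$ columns of $W$ are nonzero. They are orthogonal eigenvectors of $C$ for $\lambda_1,\dots,\lambda_{n_\gamma}$, with squared norms $\lambda_i-\gamma$ and encoder variances $\gamma/\lambda_i$. On every other latent coordinate the encoder is $\mathcal N(0,1)$.*

*(c) If $1\le r\le\kappa$ and $\gamma<\lambda_r$, then exactly $r$ dimensions are active and $\mathcal R=r\gamma$.*

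*If $\gamma$ is also trained, every second-order stationary point in $(\Theta,\gamma)$ is a global minimum over $(\Theta,\gamma)$.*

The theorem of Anonymous (n.d.) is the case $K=1$, $h=0$, restricted to local minima. Theorem 1 shows that tightening the bound creates no new traps and no redundant minimizers. It also shows that the Hessian has a negative eigenvalue at every non-global stationary point. This has the following consequence for methods that seek approximate second-order stationarity.

**Corollary 1.** *Fix $K,\eta,\gamma$ and let the encoder be affine. Suppose that a sequence of parameters has bounded energy, $\nabla\mathcal L\to0$, and $\liminf\lambda_{\min}(\nabla^2\mathcal L)\ge0$. Then its energy converges to $F^*(\gamma)$.*

## 4. Hidden Convexity of the Inference Gap

For positive definite $S$ and $P$, write

$$
D(\delta,S,P)=D\big(\mathcal N(\delta,S)\,\|\,\mathcal N(0,P^{-1})\big),\qquad \Phi(v)=D(0,\operatorname{diag}[e^v],I).
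$$

**Theorem 2.** *For every $K\ge1$ and $\eta\in(0,1]$:*

*(a) The map $\delta\mapsto D(\delta,S,P)$ is strictly convex and is minimized at $0$.*

*(b) The function $\Phi$ is strictly convex and permutation invariant, with minimum $\Phi(0)=0$. Moreover, $D(0,S,P)=\Phi(v)$, where $v$ lists the logarithms of the eigenvalues of $SP$.*

*(c) The map $u\mapsto D(0,\operatorname{diag}[e^u],P)$ is strictly convex and attains its minimum.*

In particular, fitting a diagonal Gaussian to a correlated Gaussian by importance weighting is a problem with exactly one stationary point.

The proof works with quantiles. The Gumbel-max identity (see Hazan & Jaakkola, 2012) expresses the bound as the expected maximum of $K$ independent copies of one perturbed log-weight. The Prékopa–Leindler inequality (Prékopa, 1973) then shows that every quantile of this variable is concave in the parameter. The number $K$ only determines how these quantiles are averaged. For the variances, we use the exponential change of variables applied to coordinatewise symmetric measures by Cordero-Erausquelin et al. (2004). For $K=1$, convexity properties of Gaussian variational inference are classical (Challis & Barber, 2013).

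## 5. Near-Optimal Solutions and the Price of Many Samples

Exact minimizers are balanced for every finite $K$, yet balance is lost at $K=\infty$ when $\eta=1$. The transition appears among solutions whose energy is within a constant of the minimum. For $r<d$ and $r\le\kappa$ this is a natural scale, since $F^*(\gamma)$ diverges like $(d-r)\log\gamma$.

**Theorem 3.** *Let $1\le r\le\kappa$ and $\gamma<\lambda_r$, and let the encoder be affine.*

*(a) Suppose that $\mathcal L\le F^*(\gamma)+B$. Set $M=\min\{K^2e^B,e^{B/(1-\eta)}\}$, omitting the second term when $\eta=1$. Then*

$$
\mathcal R\le 84\,\kappa M\gamma,
$$

*and at least $\kappa-r$ columns satisfy $\|w_k\|^2\le16e^BM\gamma$.*

*(b) Suppose that $\eta=1$, $\kappa>r$ and $(K^2+1)\gamma\le\lambda_r$. Then there is a solution with $\mathcal L\le F^*(\gamma)+15$ for which $\mathcal R\ge K^2\gamma/2$ and $r+1$ columns satisfy $\|w_k\|^2\ge K^2\gamma/2$.*

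The constants do not depend on the ambient dimension or the data spectrum.

Now let $\eta=1$, $\kappa>r$ and $\gamma\to0$, with $K$ depending on $\gamma$. Bounded excess energy forces vanishing reconstruction error and the vanishing of all but $r$ columns **if and only if** $K=o(\gamma^{-1/2})$. For $K$ beyond the range of part (b), apply that part with the largest admissible sample size and use the fact that $\mathcal L$ is nonincreasing in $K$ (Burda et al., 2015, Theorem 1). In contrast, every fixed $\eta<1$ gives an $O(\gamma)$ guarantee uniformly in $K$.

## 6. Discussion

Importance weighting preserves the benign landscape of the affine VAE and the balance of its minimizers. Its cost is a loss of stability, by a factor of exact order $K^2$. Supplement E records several other bounds covered by the same landscape argument.

Our results retain an affine decoder, a restriction that cannot simply be dropped (Dai et al., 2020). They do not provide a convergence rate for stochastic gradient training.

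## References

Anonymous. On the regularization balance in autoencoder-based generative models. Manuscript submitted to ICML, n.d.

Brekelmans, R., Masrani, V., Wood, F., Ver Steeg, G., and Galstyan, A. All in the exponential family: Bregman duality in thermodynamic variational inference. *ICML*, 2020.

Burda, Y., Grosse, R., and Salakhutdinov, R. Importance weighted autoencoders. arXiv:1509.00519, 2015.

Challis, E. and Barber, D. Gaussian Kullback-Leibler approximate inference. *JMLR*, 2013.

Cordero-Erausquelin, D., Fradelizi, M., and Maurey, B. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 2004.

Dai, B., Wang, Y., Aston, J., Hua, G., and Wipf, D. Connections with robust PCA and the role of emergent sparsity in variational autoencoder models. *JMLR*, 2018.

Dai, B., Wang, Z., and Wipf, D. The usual suspects? Reassessing blame for VAE posterior collapse. *ICML*, 2020.

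Dang, H., Tran, T., Nguyen, T., and Ho, N. Beyond vanilla variational autoencoders: Detecting posterior collapse in conditional and hierarchical variational autoencoders. *ICLR*, 2024.

Daudel, K., Benton, J., Shi, Y., and Doucet, A. Alpha-divergence variational inference meets importance weighted auto-encoders: Methodology and asymptotics. *JMLR*, 2023.

Hazan, T. and Jaakkola, T. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.

Horn, A. On the singular values of a product of completely continuous operators. *PNAS*, 1950.

Koehler, F., Mehta, V., Zhou, C., and Risteski, A. Variational autoencoders in the presence of low-dimensional data: Landscape and implicit bias. *ICLR*, 2022.

Li, Y. and Turner, R. Rényi divergence variational inference. *NeurIPS*, 2016.

Lucas, J., Tucker, G., Grosse, R., and Norouzi, M. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.

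Masrani, V., Le, T. A., and Wood, F. The thermodynamic variational objective. *NeurIPS*, 2019.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

Rainforth, T., Kosiorek, A., Le, T. A., Maddison, C., Igl, M., Wood, F., and Teh, Y. W. Tighter variational bounds are not necessarily better. *ICML*, 2018.

Tipping, M. and Bishop, C. Probabilistic principal component analysis. *J. R. Stat. Soc. B*, 1999.

Wang, P., Chen, P., Jiang, R., and Balzano, L. On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA. arXiv:2606.27189, 2026.

Wang, Z. and Ziyin, L. Posterior collapse of a linear latent variable model. *NeurIPS*, 2022.

Wipf, D. Marginalization is not marginal: No bad VAE local minima when learning optimal sparse representations. *ICML*, 2023.

---

# Supplementary Material

## A. Preliminaries

**Basic properties of the gap.** Let $\omega=p/q$ and $\bar\omega=K^{-1}\sum_i\omega(z_i)$. The power-mean inequality and Jensen's inequality give

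$$
D(q\|p)\ge-\mathbb E\log\bar\omega\ge0. \tag{4}
$$

For Gaussian $q$ and $p$, equality $D=0$ forces $\bar\omega$ to be almost surely constant. By independence $\omega$ is then constant, so $q=p$. The converse is immediate. The gap is also unchanged when the same invertible affine map is applied to $q$ and $p$.

**Smoothness.** Write $z_i=\mu_z(x)+\sigma_z(x)\odot\epsilon_i$ with $\epsilon_i\sim\mathcal N(0,I)$. Each log-weight in (1) is a sum of two terms:

- a term independent of $i$, of size $O(1+\|x\|^2)$;
- a term of size $O((1+\|x\|)(1+\|\epsilon_i\|^2))$.

Their first two derivatives in $(\Theta,\gamma)$ obey the same bounds, locally uniformly. The first term factors out of the log-sum-exp function, whose first two derivatives are bounded. Dominated convergence therefore shows that $\mathcal L$ is $C^2$ and may be differentiated under the integral. The same argument shows that $D(\delta,S,P)$ is $C^2$.

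**Strict log-concavity of marginals.** The Prékopa–Leindler inequality states the following. Let $t\in(0,1)$, and let $f_0,f_1,g$ be nonnegative measurable functions on $\mathbb R^n$ such that

$$
g((1-t)\xi_0+t\xi_1)\ge f_0(\xi_0)^{1-t}f_1(\xi_1)^t\quad\text{for all }\xi_0,\xi_1.
$$

Then $\int g\ge(\int f_0)^{1-t}(\int f_1)^t$. We need a standard strict consequence.

**Lemma 1.** *Let $f(\xi,a)>0$ be defined on a product of Euclidean spaces. Suppose that $\log f$ is strictly concave and that $f(\cdot,a)$ is integrable for every $a$. Then $a\mapsto\log\int f(\xi,a)\,d\xi$ is strictly concave.*

*Proof.* Take $a_0\ne a_1$ and $t\in(0,1)$, and define

$$
g(\xi)=\sup\big\{f(\xi_0,a_0)^{1-t}f(\xi_1,a_1)^t:(1-t)\xi_0+t\xi_1=\xi\big\}.
$$

This function is log-concave, hence measurable. Positive integrable log-concave functions are continuous and vanish at infinity, so the supremum is attained. Strict concavity thus gives $g(\xi)<f(\xi,(1-t)a_0+ta_1)$ for every $\xi$. Integrate and apply Prékopa–Leindler. ∎

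## B. Proof of Theorem 2

**A quantile representation.** Let $g_1,\dots,g_K$ be independent standard Gumbel variables, so that $\Pr(g_i\le s)=\exp(-e^{-s})$. Let $c_E$ be their mean. For real numbers $a_i$, multiplying distribution functions shows that $\max_i(a_i+g_i)-\log\sum_ie^{a_i}$ is standard Gumbel. With $Y_i=\log\omega(z_i)+g_i/\eta$, it follows that

$$
D=\frac{\log K+c_E}{\eta}-\mathbb E\max_iY_i .
$$

The $Y_i$ are independent and integrable. Their common tail function is

$$
H(y)=\Pr(Y_1>y)=\int\exp\Psi\big(\log q(z),\ \log p(z)-y\big)\,dz, \tag{5}
$$

where

$$
\Psi(a,c)=a+\chi(\eta(c-a)),\qquad \chi(s)=\log\big(1-\exp(-e^s)\big).
$$

The function $H$ is continuous and decreases strictly from $1$ to $0$. Hence the variables $H(Y_i)$ are uniform on $(0,1)$, and their minimum has density $K(1-s)^{K-1}$. Therefore

$$
D=\frac{\log K+c_E}{\eta}-\int_0^1H^{-1}(s)\,K(1-s)^{K-1}\,ds. \tag{6}
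$$

Suppose that $q$ depends on a parameter $\zeta$, and that $\log H_\zeta(y)$ is strictly concave in $(y,\zeta)$. Take $\zeta_0\ne\zeta_1$ and $s\in(0,1)$, and put $y_j=H_{\zeta_j}^{-1}(s)$. At every interior point $(y_t,\zeta_t)$ of the connecting segment we have $H_{\zeta_t}(y_t)>s$, and so $H_{\zeta_t}^{-1}(s)>y_t$. Each quantile is thus strictly concave in $\zeta$, and (6) shows that $D$ is strictly convex in $\zeta$.

By Lemma 1, it now suffices to write (5) with a jointly strictly log-concave integrand. Observe that

$$
\chi'(s)=\frac{e^s}{\exp(e^s)-1}
$$

is strictly decreasing and takes values in $(0,1)$. Hence $\Psi$ is concave. Since $\eta\le1$, it is also strictly increasing in each argument:

$$
\partial_a\Psi=1-\eta\chi'>0,\qquad \partial_c\Psi=\eta\chi'>0.
$$

If $a$ and $c$ are concave along a segment, it follows that $\Psi(a,c)$ is strictly concave there in each of two cases:

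1. At least one of $a,c$ is strictly concave.
2. The function $a$ is constant, and $c$ is affine and nonconstant.

**Part (a).** Up to constants, the arguments of $\Psi$ in (5) are

$$
a=-\tfrac12(z-\delta)^\top S^{-1}(z-\delta),\qquad c=-\tfrac12z^\top Pz-y .
$$

Both are concave in $(z,\delta,y)$. Consider a nontrivial segment in these variables. If $z$ varies, then $c$ is strictly concave. If $z$ is fixed and $\delta$ varies, then $a$ is strictly concave. If only $y$ varies, case 2 applies.

Thus $D$ is strictly convex in $\delta$. It is even in $\delta$ by invariance under $z\mapsto-z$, so its minimizer is $0$.

**Part (b).** Take $q=\mathcal N(0,\operatorname{diag}[e^v])$ and $p=\mathcal N(0,I)$. The integrand in (5) is even in each coordinate. Restrict it to the positive orthant and substitute $z_j=e^{\xi_j}$. This introduces the log-affine factor $2^\kappa e^{\sum_j\xi_j}$. Up to constants, the arguments of $\Psi$ become

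$$
a=-\tfrac12\sum_j\big(v_j+e^{2\xi_j-v_j}\big),\qquad c=-\tfrac12\sum_je^{2\xi_j}-y .
$$

Both are concave in $(\xi,v,y)$. If $\xi$ varies along a segment, then $c$ is strictly concave. If $\xi$ is fixed and $v$ varies, then $a$ is strictly concave. If only $y$ varies, case 2 applies.

Hence $\Phi$ is strictly convex. The remaining assertions follow from (4) and affine invariance.

**Part (c).** Let $v(u)$ list the log-eigenvalues of $\operatorname{diag}[e^u]P$ in decreasing order. Take $u_0\ne u_1$ with midpoint $\bar u$, and set $X_j=\operatorname{diag}[e^{u_j/2}]P^{1/2}$. The log singular values of $X_j$ are $v(u_j)/2$. Those of the positive definite matrix

$$
X_0^\top X_1=P^{1/2}\operatorname{diag}[e^{\bar u}]P^{1/2}
$$

are $v(\bar u)$.

Horn's inequality (Horn, 1950) says that the log singular values of a product of two invertible matrices are majorized by the sum of the decreasingly ordered log singular values of the factors. Thus $v(\bar u)$ is a convex combination of coordinate permutations of $(v(u_0)+v(u_1))/2$. By part (b),

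$$
\Phi(v(\bar u))\le\Phi\Big(\frac{v(u_0)+v(u_1)}2\Big)\le\frac{\Phi(v(u_0))+\Phi(v(u_1))}2 .
$$

By strict convexity of $\Phi$, equality throughout would force $v(u_0)=v(u_1)=v(\bar u)$. The trace $\sum_ke^{u_k}P_{kk}$ would then agree at the three points, which contradicts its strict convexity in $u$.

Hence $\Phi(v(u))$ is strictly midpoint convex. It is continuous, so it is strictly convex. Finally, a finite convex function with a unique minimizer is coercive, and $\|v(u)\|\to\infty$ as $\|u\|\to\infty$. The minimum over $u$ is therefore attained. ∎

## C. Proof of Theorem 1

Fix a second-order stationary point. Second-order stationarity is preserved when $\mathcal L$ is composed with a smooth map through that point.

**Step 1: The encoder mean is exact.** Put $\delta(x)=\mu_z(x)-m(x)$. Since $m$ is affine, (3) can represent it. Moving the mean parameters linearly toward such a representation replaces $\delta(x)$ by $(1-t)\delta(x)$. Stationarity gives

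$$
\int\big\langle\nabla_\delta D\big(\delta(x),\operatorname{diag}[\sigma_z^2(x)],P\big),\ \delta(x)\big\rangle\,\mu_{gt}(dx)=0 .
$$

By Theorem 2(a), the integrand is positive wherever $\delta(x)\ne0$. Thus $\delta=0$ almost everywhere.

**Step 2: The encoder variances are constant.** Let $u^*$ be the unique minimizer from Theorem 2(c), which does not depend on $x$. Move $(u,U')$ linearly toward $(u^*,0)$. By strict convexity, the initial derivative of the gap at $x$ is negative unless $\log\sigma_z^2(x)=u^*$, in which case it is zero. Stationarity forces the encoder covariance to equal $S=\operatorname{diag}[e^{u^*}]$ almost everywhere.

The encoder now agrees almost everywhere with an affine encoder. By adding increments to $(W_z,b_z,u)$, we can realize any smooth family of affine encoders through it.

**Step 3: The gap vanishes.** Latent rotations were used for the single-sample bound by Dai et al. (2018) and Lucas et al. (2019). Here we combine them with a change of variance.

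For $R$ orthogonal and $S'$ positive diagonal, use the decoder matrix $WR$, the encoder mean $R^\top m(x)$, and the encoder covariance $S'$. The likelihood term is unchanged, and the encoder mean is still exact. The gap equals

$$
J(R,S')=D(0,S',R^\top PR)=D(0,RS'R^\top,P).
$$

Hence $J$ is second-order stationary at $(I,S)$.

Let $G$ be the gradient of $D(0,\cdot,P)$ at $S$, taken over all symmetric matrices. Stationarity in $S'$ and in $R$ gives, respectively,

$$
G_{kk}=0,\qquad (S_{kk}-S_{ll})G_{kl}=0\qquad\text{for all }k,l.
$$

Suppose that $G_{kl}\ne0$. Then $k\ne l$ and $S_{kk}=S_{ll}$, so the rotation $R_\vartheta$ in the $(k,l)$ plane commutes with $S$. With $n_\vartheta=e_k\cos\vartheta+e_l\sin\vartheta$, define

$$
j(\vartheta,t)=J(R_\vartheta,S+te_ke_k^\top)=D(0,S+tn_\vartheta n_\vartheta^\top,P).
$$

At the origin, $j_{\vartheta\vartheta}=0$ and $j_{\vartheta t}=2G_{kl}\ne0$. The Hessian of $j$ is indefinite, which is a contradiction. Therefore $G=0$.

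Let $A=P^{1/2}SP^{1/2}$, with log-eigenvalues $v$. Along the curve $S_t=P^{-1/2}A^tP^{-1/2}$, the gap is $\Phi(tv)$. Since $G=0$, convexity gives

$$
0=\frac{d}{dt}\Phi(tv)\Big|_{t=1}\ge\Phi(v)-\Phi(0).
$$

Theorem 2(b) now yields $v=0$, that is, $S=P^{-1}$. The encoder is therefore exact. Since $P$ is diagonal, the columns of $W$ are orthogonal.

**Step 4: The decoder is optimal.** This step follows the probabilistic PCA analysis of Tipping & Bishop (1999). The nonnegative function $\mathcal L-F$ vanishes at our point, so $\nabla F=0$. This gives $b=\bar x$ and $CT^{-1}W=W$. By orthogonality,

$$
Cw_k=c_kw_k,\qquad c_k=\gamma+\|w_k\|^2 .
$$

Complete the nonzero columns to an orthogonal eigenbasis of $C$. Call an eigenvalue *used* if it belongs to one of these columns, and *unused* otherwise.

For decoders with orthogonal columns and $b=\bar x$, the true posterior is an affine encoder that depends smoothly on $W$. With this encoder,

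$$
\mathcal L=F=d\log\gamma+\frac{\operatorname{tr}C}{\gamma}+\sum_k\left[\log\Big(1+\frac{\|w_k\|^2}{\gamma}\Big)-\frac{w_k^\top Cw_k}{\gamma(\gamma+\|w_k\|^2)}\right].
$$

Let $e$ be a unit basis vector with unused eigenvalue $\lambda$. Replacing any column $w_k$, zero or not, by $w_k+te$ preserves orthogonality. It changes the energy by

$$
\frac{c_k-\lambda}{\gamma c_k}\,t^2+O(t^4).
$$

Second-order stationarity implies $\lambda\le c_k$ for every $k$.

Thus every used eigenvalue exceeds $\gamma$ and is at least as large as every unused eigenvalue. If some column is zero, every unused eigenvalue is at most $\gamma$. The used eigenvalues are consequently $\lambda_1,\dots,\lambda_{n_\gamma}$. This proves (b) and shows that $\mathcal L=F^*(\gamma)$.

The function $F$ is coercive, so it has a minimizer. After a rotation this minimizer has orthogonal columns, and the calculation just given applies to it. Hence $\min F=F^*(\gamma)$. By (2) and (4), no encoder achieves a smaller energy, which proves (a).

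Under the assumptions of (c), we have $n_\gamma=r$ and

$$
\mathcal R=\sum_{i\le r}\left[\frac{\gamma^2}{\lambda_i}+\frac{\gamma}{\lambda_i}(\lambda_i-\gamma)\right]=r\gamma .
$$

**Step 5: Trainable $\gamma$.** We can write

$$
F^*(\gamma)=\sum_{i\le\min(\kappa,d)}\ \min_{t\ge\gamma}\Big(\log t+\frac{\lambda_i}t\Big)+\sum_{\kappa<i\le d}\Big(\log\gamma+\frac{\lambda_i}\gamma\Big).
$$

Each summand is convex and $C^1$ in $\log\gamma$. At a second-order stationary point in $(\Theta,\gamma)$, part (a) shows that $\mathcal L(\Theta,\cdot)$ touches its lower bound $F^*$. The derivative of $F^*$ therefore vanishes there, and by convexity $\gamma$ minimizes $F^*$. ∎

## D. Proofs of Theorem 3 and Corollary 1

**A lower bound on the gap.** We use a standard fractional-moment argument. Let $\rho=-2\log\int\sqrt{pq}$. Since $\sqrt{\bar\omega}\le K^{-1/2}\sum_i\sqrt{\omega(z_i)}$, inequality (4) and Jensen's inequality give

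$$
D\ge-2\log\mathbb E\sqrt{\bar\omega}\ge\rho-\log K .
$$

The function $\Lambda(s)=\log\mathbb E_q\omega^s$ is convex on $[0,1]$, with $\Lambda(0)=\Lambda(1)=0$ and $\Lambda(1/2)=-\rho/2$. Hence $\Lambda(\eta)\le-\rho\min(\eta,1-\eta)$, and Jensen's inequality also gives

$$
D\ge-\Lambda(\eta)/\eta\ge(1-\eta)\rho .
$$

For Gaussians, direct integration yields

$$
\rho=\tfrac12\delta^\top(S+P^{-1})^{-1}\delta+\sum_j\log\cosh(v_j/2),
$$

where $v$ lists the log-eigenvalues of $SP$.

For an affine encoder with covariance $S$, define

$$
\Delta=\int\delta(x)^\top(S+P^{-1})^{-1}\delta(x)\,\mu_{gt}(dx),
$$

and put $v_+=\max(0,\max_jv_j)$ and $v_-=\max(0,-\min_jv_j)$. Since $2\log\cosh(s/2)\ge\max(0,|s|-2\log2)$,

$$
2\int\rho\,d\mu_{gt}\ge\Delta+v_++v_--4\log2 .
$$

If $\mathcal L\le F^*+B$, then (2) gives $2\int D\,d\mu_{gt}\le B$. The two lower bounds on $D$ imply $2\int\rho\,d\mu_{gt}\le\log M$. Therefore, with no assumption on $r$ or $\gamma$,

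$$
e^{\Delta+v_++v_-}\le16M. \tag{7}
$$

**Proof of Theorem 3(a).** Let $t_1\ge\dots\ge t_d\ge\gamma$ be the eigenvalues of $T$. Put

$$
Q=\int(x-b)^\top T^{-1}(x-b)\,\mu_{gt}(dx).
$$

The trace rearrangement inequality gives $Q\ge\operatorname{tr}(CT^{-1})\ge\sum_{i\le r}\lambda_i/t_i$. Since $F\le F^*+B$,

$$
\sum_{i\le r}\Big(\frac{\lambda_i}{t_i}-1-\log\frac{\lambda_i}{t_i}\Big)+\sum_{i>r}\log\frac{t_i}\gamma\le B .
$$

Every summand is nonnegative, so $t_i\le e^B\gamma$ for $i>r$. In particular, at most $r$ eigenvalues of $P$ exceed $e^B$.

The inequality $F\le F^*+B$, together with $\log s\le s/2$, also gives

$$
Q\le B+r+\sum_{i\le r}\log\frac{\lambda_i}{t_i}\le B+r+\frac Q2 .
$$

Hence $Q\le2(B+r)$.

By the definition of $v_\pm$,

$$
e^{-v_-}P^{-1}\preceq S\preceq e^{v_+}P^{-1}.
$$

Since $S$ is diagonal, the first inequality shows that $S_{kk}\ge e^{-v_--B}$ for at least $\kappa-r$ indices. The second gives $S^{1/2}PS^{1/2}\preceq e^{v_+}I$, so $S_{kk}P_{kk}\le e^{v_+}$ for all $k$. For those $\kappa-r$ indices, (7) yields

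$$
\|w_k\|^2\le\gamma P_{kk}\le\gamma e^{v_++v_-+B}\le16e^BM\gamma .
$$

For the reconstruction error, we use

$$
x-b-Wm(x)=\gamma T^{-1}(x-b),\qquad \gamma^2T^{-2}\preceq\gamma T^{-1},
$$

$$
W^\top W\preceq\gamma P\preceq\gamma(1+e^{v_+})(S+P^{-1})^{-1}.
$$

These relations and (7) give

$$
\begin{aligned}
\mathcal R&=\int\|x-b-Wm(x)-W\delta(x)\|^2\,\mu_{gt}(dx)+\sum_kS_{kk}\|w_k\|^2\\
&\le2\gamma Q+4\gamma e^{v_+}\Delta+\kappa\gamma e^{v_+}\\
&\le\gamma\big[4(B+r)+64M+16\kappa M\big].
\end{aligned}
$$

Since $B+r\le\kappa e^B\le\kappa M$, this is at most $84\kappa M\gamma$. ∎

**Proof of Theorem 3(b).** Start with a global minimizer. Let $w$ be its column for $\lambda_r$, and put $N=\|w\|^2/\gamma$, so that $N\ge K^2$. Choose $\vartheta$ with $\sin^2\vartheta=K^2/(2N)\le1/2$.

Replace $w$ and one zero column by $w\cos\vartheta$ and $w\sin\vartheta$. This leaves $F$ unchanged and produces $r+1$ columns of squared norm at least $K^2\gamma/2$.

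Use the exact posterior mean. Give the two modified coordinates the variances $\sin^2\vartheta$ and $1$, respectively, and keep the other variances exact. The second modified coordinate alone contributes $K^2\gamma/2$ to $\mathcal R$.

Only these two coordinates contribute to the gap. On them, $P=I+Nnn^\top$ with $n=(\cos\vartheta,\sin\vartheta)^\top$. The eigenvalues $a_1\ge a_2$ of the corresponding block of $SP$ satisfy

$$
a_1a_2=(1+N)\sin^2\vartheta\in[K^2/2,\ K^2],
$$

$$
a_1+a_2=1+\sin^2\vartheta+\tfrac12K^2(1+\cos^2\vartheta)\in[K^2/2,\ 3K^2].
$$

Hence $K^2/4\le a_1\le3K^2$ and $a_2\le4$. In coordinates $(\epsilon_1,\epsilon_2)$ that are standard normal under $q$ and diagonalize this block,

$$
2\log\omega=\log(a_1a_2)-\sum_{j=1}^2(a_j-1)\epsilon_j^2\ge\log(K^2/2)-3K^2\epsilon_1^2-4\epsilon_2^2 .
$$

Bound $\bar\omega$ from below by keeping only the sample with the smallest $|\epsilon_1|$. Its second coordinate is still standard normal. Log-concavity of the Gaussian tail gives $\Pr(|\epsilon_1|>t)\le e^{-t\sqrt{2/\pi}}$. The smallest of $K$ independent copies of $\epsilon_1^2$ therefore has mean at most $\pi/K^2$. Consequently,

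$$
\mathcal L-F^*=2D\le2\log K-\log(K^2/2)+3\pi+4<15 .\qquad∎
$$

**Proof of Corollary 1.** Coercivity of $F$ bounds $(W,b)$ along the sequence. Inequality (7) then bounds $u$ and $\int\|\mu_z\|^2d\mu_{gt}$.

Remove from $(W_z,b_z)$ its component in the subspace of affine maps that vanish $\mu_{gt}$-almost everywhere. This changes neither the energy nor its derivatives, and it makes the sequence bounded. Since $\mathcal L$ is $C^2$, every cluster point is second-order stationary. By Theorem 1, each has energy $F^*(\gamma)$. ∎

## E. Other Variational Bounds

The proof of Theorem 1 uses only smoothness, affine invariance and nonnegativity of the gap, together with the conclusions of Theorem 2. It therefore applies to finite convex combinations of the energies (1), including the combined bound of Rainforth et al. (2018).

It also applies to the exact Rényi bound, whose gap is $-\eta^{-1}\log\mathbb E_q\omega^\eta$ for $0<\eta<1$. This gap is a positive definite quadratic form in $\delta$ plus the strictly convex function

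$$
\Phi(v)=\frac1{2\eta}\sum_j\big[\log(1-\eta+\eta e^{v_j})-\eta v_j\big].
$$

When the encoder variances do not depend on $x$, Step 2 is unnecessary. The remaining steps need only $\Phi(0)=0$, together with $\langle\nabla_\delta D,\delta\rangle>0$ for $\delta\ne0$ and $\langle\nabla\Phi(v),v\rangle>0$ for $v\ne0$, in place of Theorem 2.

This covers the exact thermodynamic lower bound (Masrani et al., 2019) with any partition $0=\beta_0<\dots<\beta_n=1$. Its gap is $\sum_l\mathrm{KL}(\pi_{\beta_l}\|\pi_{\beta_{l+1}})$, where $\pi_\beta\propto q^{1-\beta}p^\beta$ (Brekelmans et al., 2020). For Gaussians, this is a positive definite quadratic form in $\delta$ plus

$$
\Phi(v)=\frac12\sum_{j,l}(y_{jl}-1-\log y_{jl}),\qquad y_{jl}=\frac{1-\beta_{l+1}+\beta_{l+1}e^{v_j}}{1-\beta_l+\beta_le^{v_j}} .
$$

Each $y_{jl}$ has positive derivative in $v_j$ and equals $1$ at $v_j=0$, so the required conditions hold.
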